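# Leave-One-Out Analysis of the Kernel Support Vector Machine in Nearly Cubic Time for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For ridge regression, the whole leave-one-out analysis costs one matrix inversion. We prove a counterpart for the kernel support vector machine (SVM). For every data set, every bounded kernel and every $\lambda$ of order at least $1/n$, all $n$ leave-one-out classifiers can be computed to uniform accuracy $\epsilon$ in $\tilde O(n^3/\epsilon^2)$ operations. At the same expected cost, the exact leave-one-out score of any Lipschitz loss can be estimated without bias and with standard deviation $\epsilon/\sqrt n$. Nothing is assumed about the conditioning of the kernel matrix or the stability of the support vectors. The result for the score extends to all $\lambda>0$ when the radius-margin bound is of constant order. It extends to the misclassification rate when the leave-one-out margins do not accumulate at zero. In contrast, computing the margins as exact fractions is as hard as counting 4-cliques.

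**KEYWORDS** Computational complexity; Cross-validation; Interior point method; Multilevel Monte Carlo; Support vector machines

## 1. Introduction

The kernel SVM (Cortes and Vapnik 1995) is usually tuned and assessed by cross-validation, which can cost far more than training. Let $(\mathbf x_j,y_j)_{j=1}^n$ be the data, with $n\ge2$ and $y_j=\pm1$. Let $K$ be a positive semidefinite kernel, scaled so that $K(\mathbf x,\mathbf x)\le1$. The norm $\|f\|$ of its Hilbert space $\mathcal H_K$ then bounds $\sup_{\mathbf x}|f(\mathbf x)|$. The SVM $\hat f$ solves

$$V_\lambda=\min_{f\in\mathcal H_K}\Big[\frac1n\sum_{j=1}^n(1-y_jf(\mathbf x_j))_++\lambda\|f\|^2\Big],\tag{1}$$

and $\hat f^{[-i]}$ solves the same problem without the $i$th summand. The leave-one-out margins, and the leave-one-out score for a loss $\ell$, are

$$m_i=y_i\hat f^{[-i]}(\mathbf x_i),\qquad \widehat{\mathcal E}_\ell=\frac1n\sum_{i=1}^n\ell(m_i).$$

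For ridge regression, Golub, Heath, and Wahba (1979) obtain every leave-one-out residual from one hat matrix, at cost $O(n^3)$. Several substitutes have been proposed for the SVM. Wahba (1999) and Wang et al. (2018) use local expansions. The formulas of Opper and Winther (2000) and Vapnik and Chapelle (2000) are exact if a deletion leaves the support set unchanged. Cauwenberghs and Poggio (2001) follow the changes of the support set, at a cost that grows with their number.

Wang and Zou (2022) proposed to carry out the exact analysis at the cost of a single fit. They encode a deletion by a zero label, so that all refits share one $O(n^3)$ inversion at each level of a smoothing scheme; see also Zhang et al. (2026). Their method is fast in experiments. However, every refit still needs a number of $O(n^2)$ iterations whose growth with $n$ is not bounded, and they leave the number of smoothing rounds as an open question.

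The general guarantees that we know of amount to refitting $n$ times. Take $\lambda\asymp1/n$. Accelerated dual coordinate ascent (Shalev-Shwartz and Zhang 2016) needs $\tilde O(n^2)$ operations per refit for a smooth loss, but $\tilde O(n^{5/2}/\epsilon)$ for the hinge loss. This gives $n^{7/2}$ in total at constant accuracy, and $n^4$ at accuracy $n^{-1/2}$. Even at one matrix multiplication per refit, with the exponent $9/4$ announced by OpenAI (2026), the total would be $n^{13/4}$.

We show that $\tilde O(n^3)$ operations of ordinary linear algebra suffice to compute the score without bias and with error $o(n^{-1/2})$. This is below the usual sampling error of the score itself. The data enter our bound through one number $A$, which may be any known quantity with

$$A\ge\max\{1,\ V_\lambda/(n\lambda)\}.\tag{2}$$

Since $V_\lambda\le1$, the choice $A=\max\{1,1/(n\lambda)\}$ is always allowed. Thus $A=1$ throughout the range in which uniform stability bounds are informative (Bousquet and Elisseeff 2002). If some $f_0$ has $y_jf_0(\mathbf x_j)\ge1$ for all $j$, the radius-margin choice $A=\max\{1,\|f_0\|^2/n\}$ is allowed for every $\lambda>0$.

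Section 2 gives a leave-one-out lemma for interior points. Section 3 presents the algorithm and the main result, Theorem 1. Section 4 shows that exact fractions are harder to obtain. All proofs are in the appendix.

The kernel matrix is taken as given and may be singular. Except in Section 4, we charge one unit for a real arithmetic operation, comparison, square root, exponential, logarithm, uniform random number or evaluation of $\ell$. The symbol $\tilde O$ hides a fixed power of $\log(n+1/\lambda)$.

## 2. A Leave-One-Out Lemma for Interior Points

Put $C=1/(2n\lambda)$, $Q_{jk}=y_jy_kK(\mathbf x_j,\mathbf x_k)$ and $f_a=\sum_ja_jy_jK(\mathbf x_j,\cdot)$. Then $y_jf_a(\mathbf x_j)=(Qa)_j$. For offsets $b\in\mathbb R^n$ and positive weights $c\in\mathbb R^n$, consider

$$\min_f\Big[\frac12\|f\|^2+\sum_jc_j(b_j-y_jf(\mathbf x_j))_+\Big].\tag{3}$$

The SVM is the case $b_j=1$, $c_j=C$.

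An *interior point* of (3) is a triple $(a,r,\xi)$ such that

$$r-\xi=Qa-b,\qquad u=(a,\ c-a)>0,\qquad s=(r,\ \xi)>0.$$

Its *gap* is $\Gamma=u^\top s$, and its *inverse matrix* is

$$H=\Big[Q+\operatorname{diag}\Big(\frac{r_j}{a_j}+\frac{\xi_j}{c_j-a_j}\Big)\Big]^{-1}.$$

We call the point a *center of radius $R$* if $\Gamma\le R^2$ and $u_js_j\ge R^2/(4n)$ for all $j\le 2n$. This is a wide neighborhood of the central path (Wright 1997). Let $R_0=\sqrt{nA}$.

***Lemma 1.*** (i) At any interior point, $f_a$ is within distance $\sqrt\Gamma$ of the solution of (3).

(ii) At a center of the SVM with radius $R\le R_0$, we have $\sum_ja_j\le3nA$. If also $a_i\le R$ or $R=R_0$, then $\|f_a-\hat f^{[-i]}\|\le2R$.

Setting $y_i=0$, as Wang and Zou (2022) do, would disturb all the equations $r-\xi=Qa-b$. We keep observation $i$ instead, and move its hinge until it is inactive.

***Lemma 2.*** Let $(a,r,\xi)$ be a center of the SVM with radius $R$, and suppose $\|f_a-\hat f^{[-i]}\|\le2R$. Put $\mu=R^2/(4n)$ and change only the following four numbers:

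$$b_i'=(Qa)_i-r_i-2R,\qquad c_i'=2C,\qquad r_i'=r_i+2R+\mu/C,\qquad \xi_i'=\mu/C.$$

Then the modified problem (3) has solution $\hat f^{[-i]}$, and $(a,r',\xi')$ is an interior point of it. All its products $u_j's_j'$ are at least $\mu$, and its gap is at most $4R\max\{R,a_i\}$. Its inverse matrix can be obtained from $H$ in $O(n^2)$ operations.

## 3. The Algorithm

### 3.1. Motivation

Lemma 2 gives each refit a starting point and an inverse matrix. Nothing prevents a deletion from changing the status of a large fraction of the observations, so we cannot rely on low-rank corrections after that. Section 3.2 shows that the one inverse is nevertheless enough to reach accuracy $\gamma$, at a cost of about $n^2/\gamma^2$.

The exponent of $\gamma$ matters. Refining a margin from accuracy $2\gamma$ to accuracy $\gamma$ changes it by $O(\gamma)$. To estimate the average change within $n^{-1/2}$, it suffices to refine about $n\gamma^2$ randomly chosen margins. Every dyadic level of accuracy then costs about $n\gamma^2\cdot n^2/\gamma^2=n^3$.

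Both steps have antecedents. A recent preprint on linear programming (arXiv:2612.24403) uses one matrix inverse to set up a nonlinear fixed-point equation, which it solves by coordinate mirror descent. Section 3.2 has the same design, and we claim no priority for that design. We prove the version needed here, which has a quadratic objective, an off-center start and cost proportional to $\gamma^{-2}$. The square-root smoothing goes back to Chen and Harker (1993), and splitting methods along the central path appear in Lin et al. (2021).

The randomization is that of Rhee and Glynn (2015), which Asi et al. (2021) applied to minimizers of convex functions. Magnusson et al. (2020) correct approximate Bayesian leave-one-out scores by subsampling.

### 3.2. A Refinement Principle with One Inverse

***Lemma 3.*** Suppose we are given an interior point of (3) with gap $\Gamma$ and all $u_js_j\ge R^2/(4n)$, together with its inverse matrix. Let $0<\gamma\le R/2$ and $\theta=\Gamma/(R\gamma)$. Algorithm 1 below returns a center of radius $\gamma$ in

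$$O\big(n^2\theta^2\log^2(n\theta)\big)$$

operations.

To describe the algorithm, put

$$\mu=\frac{R^2}{4n},\quad M=\frac\Gamma\mu,\quad \eta=\frac{\gamma^2}{R^2},\quad \beta=\frac{\eta n}{2M},\quad L=\log(1+2M),\quad h=\frac\beta L.$$

Let $v_j=\sqrt{u_js_j/\mu}$, $D=\operatorname{diag}(\sqrt{u_j/s_j})$, and

$$J=D^{-1}\begin{pmatrix}I\\-I\end{pmatrix},\qquad W=2JHJ^\top-I.$$

Since $H=(Q+J^\top J)^{-1}$, the matrix $JHJ^\top$ is the hat matrix of a generalized ridge regression. Define two scalar functions, applied to vectors coordinatewise:

$$\psi(z)=h\operatorname{sgn}(z)\log(1+|z|),\qquad \phi(z)=\sqrt{z^2+6\eta}+\beta-|\psi(z)|.$$

For $p$ in the cube $[-2M,2M]^{2n}$, let $T(p)$ be the Euclidean projection of $W(\phi(p)-2v)$ onto the cube. We seek a fixed point of $T$. Each coordinate has a clock, which runs faster when the coordinate or its residual is large.

**Algorithm 1** Refinement

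1. Set $p=0$.
2. Repeat the following *sweep* $\lceil\log_2(576M^4L/\eta^2)\rceil$ times.
   - Let time $t$ run from $0$ to $4$, with $p$ constant between updates. Write $e=T(p)-p$. Let $t_j$ be the time of the last update of coordinate $j$, initially $0$.
   - As soon as $\int_{t_j}^t(1+|p_j|+|e_j|)=h/8$, update $p_j\leftarrow\psi^{-1}\big(\psi(p_j)+\int_{t_j}^te_j\big)$. Ties are processed one at a time.
   - At the end of the sweep, set $p\leftarrow\psi^{-1}\big(\frac14\int_0^4\psi(p(t))\,dt\big)$.
3. With $q=\phi(p)$ and $p'=W(q-2v)$, return $u^+=\sqrt\mu\,D(q+p')/2$ and $s^+=\sqrt\mu\,D^{-1}(q-p')/2$.

The algorithm is deterministic and needs no numerical integration, because all integrands are constant between updates. Finding the next update takes $O(n)$ operations. So does revising $W(\phi(p)-2v)$, which uses one column of $W$.

### 3.3. The Combined Algorithm for Training and Cross-Validation

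Lemma 3 also trains the SVM. For any $t\ge1+nC/2$, the point

$$a_j=C/2,\qquad r_j=t+((Qa)_j-1)_+,\qquad \xi_j=t+(1-(Qa)_j)_+\tag{4}$$

has all products in $[Ct/2,Ct]$. It is therefore a center of radius $\sqrt{2nCt}$. One inversion and one call of Algorithm 1, with $\theta\le2$, halve the radius of a center in $O(n^3)$ operations.

Let $k_0=\lceil\log_4n\rceil$ and $R_k=2^{-k}R_0$. During training we store centers of radii $R_0,\dots,R_{k_0}$ and their inverse matrices. Write $a^{(k)}$ for their coefficient vectors. Assign to observation $i$ the largest $k(i)\in\{1,\dots,k_0\}$ with $a_i^{(k(i))}\le R_{k(i)}$, and take $k(i)=0$ if there is none. Put

$$\sigma_i=\max\{R_{k(i)},\ a_i^{(k(i))}\},\qquad A_1=(6k_0+7)A.$$

***Proposition 1.*** This preparation takes $\tilde O(n^3)$ operations, and

$$\frac1n\sum_i\sigma_i\le A_1,\qquad \max_i\sigma_i\le\max\{A,1/(n\lambda)\}.$$

Afterwards, for any $i$ and any integer $k\ge0$, one can compute deterministically a classifier $f_{ik}$ with

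$$\|f_{ik}-\hat f^{[-i]}\|\le2^{1-k}\sigma_i.$$

The cost is $\tilde O(4^kn^2)$ for $k\le k_0$ and $\tilde O(kn^3)$ for $k>k_0$.

Write $m_{ik}=y_if_{ik}(\mathbf x_i)$ and $w_k=2^{-k-\min\{k,k_0\}}$.

**Algorithm 2** Unbiased leave-one-out score

1. Train the SVM and store the centers. Put $\tau=36(k_0+3)^2A_1/\epsilon^2$ and $\pi_{ik}=\min\{1,\tau\sigma_iw_k\}$.
2. For each $i$, draw an independent uniform $U_i\in(0,1)$ and compute
$$Z_i=\ell(m_{i0})+\sum_{k\ge1:\ \pi_{ik}\ge U_i}\frac{\ell(m_{ik})-\ell(m_{i,k-1})}{\pi_{ik}}.$$
3. Return $\widetilde{\mathcal E}=n^{-1}\sum_iZ_i$.

***Theorem 1.*** Fix any data set, any $\lambda>0$, any $A$ satisfying (2), and $0<\epsilon\le1$. Expectations refer only to the random numbers drawn by the algorithm.

(a) In $\tilde O(A^2n^3/\epsilon^2)$ operations one can compute deterministically $\tilde f_1,\dots,\tilde f_n$ with $n^{-1}\sum_i\|\tilde f_i-\hat f^{[-i]}\|\le\epsilon$. If $A\ge1/(n\lambda)$, each of the $n$ errors is at most $\epsilon$.

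(b) For any 1-Lipschitz loss $\ell$, Algorithm 2 uses $\tilde O(A^2n^3/\epsilon^2)$ operations in expectation, and

$$\mathrm E\,\widetilde{\mathcal E}=\widehat{\mathcal E}_\ell,\qquad \mathrm E\big(\widetilde{\mathcal E}-\widehat{\mathcal E}_\ell\big)^2\le\frac{\epsilon^2}{n}.\tag{5}$$

(c) Let $\ell(m)=1\{m\le0\}$ and $A\ge1/(n\lambda)$. Suppose that, for a given $\rho\ge1$,

$$\#\{i:|m_i|\le t\}\le\rho nt\quad\text{for all }t>0.\tag{6}$$

Then an estimator satisfying (5) can be computed in $\tilde O(\rho^2A^2n^3/\epsilon^2)$ expected operations.

For bounded $A$ and fixed $\epsilon$, part (a) spends $\tilde O(n^2)$ operations per refit. Up to logarithms, this is the time needed to read the kernel matrix.

In parts (b) and (c), with $A$ and $\rho$ bounded, the choice $\epsilon=1/\log n$ keeps the cost at $\tilde O(n^3)$ and gives $\sqrt n(\widetilde{\mathcal E}-\widehat{\mathcal E}_\ell)\to0$ in mean square. Any limit theorem for the exact score on the $\sqrt n$ scale therefore holds for $\widetilde{\mathcal E}$ as well.

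For iid data and nonrandom $\lambda$ and $A$, condition (6) may be replaced by $\Pr(|m_1|\le t)\le\rho t$ for all $t>0$. This holds if the margin of a test point has density at most $\rho/2$. Unbiasedness then holds conditionally on the data, and the bounds on cost and squared error hold on average over the data.

## 4. A Hard Example for Exact Computation

A well-conditioned integer matrix with $O(\log n)$-bit entries can be inverted exactly in $n^{3+o(1)}$ bit operations (Storjohann 2015). For such kernel matrices, the Golub–Heath–Wahba formula therefore gives the ridge residuals as exact fractions in nearly cubic time. The analogous statement for the SVM would have a strong consequence.

***Theorem 2.*** Consider instances with $\lambda=1/(16n)$ whose kernel matrix has condition number at most 20 and rational entries with a common $O(\log n)$-bit denominator. Suppose an algorithm, given such an instance and its full-data solution, returns $m_1,\dots,m_n$ as fractions in $\mathcal T(n)$ bit operations. Then the 4-cliques of a graph on $\nu$ vertices can be counted, with probability $1-o(1)$, in $\tilde O(\mathcal T(3\nu)+\nu^3)$ bit operations.

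The reduction uses no fast matrix multiplication. It is a standard conjecture that such "combinatorial" algorithms need time $\nu^{4-o(1)}$ even to detect a 4-clique (Abboud, Backurs, and Vassilevska Williams 2018). Under that conjecture, they need time $n^{4-o(1)}$ to produce the exact margins.

In the reduction, each deletion activates the neighborhood of one vertex. We then use two known ideas: denominators of solutions to linear systems reveal determinants (Eberly, Giesbrecht, and Villard 2000), and determinants reveal triangles (Musco et al. 2018).

## 5. Discussions

Theorem 1 shows that, to statistical accuracy, the leave-one-out analysis of the SVM has the cubic cost proposed by Wang and Zou (2022), up to logarithms and the stated factors. It does so with a different algorithm, and it gives no bound on the iterations of theirs. Theorem 2 is evidence that the same cost is unattainable for exact fractions.

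Several questions remain. Neither theorem decides whether the exact number of misclassified points can be found in nearly cubic time. We do not know whether the factor $A^2$ or condition (6) can be removed. With fast matrix multiplication one inversion is subcubic, and we have not matched that cost. Finally, the constants are not optimized, and we have not analyzed rounding errors or run experiments.

## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

(i) By the optimality conditions, the solution of (3) is $f_{a^*}$ for some $0\le a^*\le c$. Moreover, $u^*=(a^*,c-a^*)$ and $s^*=((Qa^*-b)_+,(b-Qa^*)_+)$ satisfy $u_j^*s_j^*=0$ for all $j$. Put $\delta=a-a^*$. For each $j\le n$,

$$\delta_j(Q\delta)_j=\sum_{l\in\{j,n+j\}}(u_l-u_l^*)(s_l-s_l^*)\le u_js_j+u_{n+j}s_{n+j}.\tag{7}$$

Summing gives $\|f_\delta\|^2\le\Gamma$.

(ii) Let $P$ be the objective (3) of the SVM. Then $P(\hat f)=V_\lambda/(2\lambda)\le R_0^2/2$. Hence $\|\hat f\|\le R_0$, and $\|f_a\|\le2R_0$ by (i). Also

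$$P(\hat f)\ge\tfrac12\|\hat f\|^2+\sum_ja_j(1-y_j\hat f(\mathbf x_j))\ge\sum_ja_j-\tfrac12\|f_a\|^2.$$

It follows that $\sum_ja_j\le3R_0^2=3nA$.

The objective without observation $i$ is nonnegative, 1-strongly convex and at most $P$. Therefore $\|\hat f-\hat f^{[-i]}\|^2\le2P(\hat f)\le R_0^2$. With (i), this settles the case $R=R_0$.

For the other case, let $a^*$ be an optimal coefficient vector of the deleted problem, with $a_i^*=0$. Inequality (7) holds for $j\ne i$, and $\delta_i(Q\delta)_i\le a_i\|f_\delta\|$. Thus $\|f_\delta\|^2\le R^2+a_i\|f_\delta\|$, which gives $\|f_\delta\|\le R+a_i\le2R$. ∎

### A.2. Proof of Lemma 2

We have $m_i\ge(Qa)_i-2R\ge b_i'$. So the modified objective, which is everywhere at least the deleted objective, equals it at $\hat f^{[-i]}$. Hence $\hat f^{[-i]}$ is its minimizer.

By construction, $r_i'-\xi_i'=(Qa)_i-b_i'$. The two changed products satisfy

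$$\mu\le a_ir_i'\le a_ir_i+2Ra_i+\mu,\qquad \mu\le(2C-a_i)\xi_i'\le2\mu.$$

The new gap is at most $R^2+2Ra_i+3\mu\le4R\max\{R,a_i\}$. Only one diagonal entry of $H^{-1}$ changes, and the matrix remains positive definite. The Sherman–Morrison formula therefore gives the new inverse. ∎

### A.3. Proof of Lemma 3

Vector norms are Euclidean unless indicated. The definitions give

$$v_j\ge1,\quad \|v\|^2=M\ge2n,\quad \eta\le\tfrac14,\quad h\le\beta\le\tfrac1{16},\quad M^2/\eta=16n^2\theta^2.$$

In particular, $L$ and the number of sweeps are $O(\log(n\theta))$. Since $Q\succeq0$, we have $0\preceq JHJ^\top\preceq I$, and so $\|W\|\le1$.

*Step 1: the linear equations.* For any $q\in\mathbb R^{2n}$, define $p'$, $u^+$ and $s^+$ as in Step 3 of the algorithm, and put $\delta=HJ^\top(q-2v)$. Then

$$(q+p')/2=v+J\delta,\qquad (q-p')/2=v+(q-2v)-J\delta.$$

The first identity gives $u^+=(a^+,c-a^+)$ with $a^+=a+\sqrt\mu\,\delta$. Writing $s^+=(r^+,\xi^+)$, the second gives

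$$r^+-\xi^+=r-\xi+\sqrt\mu\,(H^{-1}-J^\top J)\delta=Qa^+-b.$$

Also $u_j^+s_j^+=\mu(q_j^2-p_j'^2)/4$. If $q_j>0$ and this product is positive, then both factors are positive. The output is therefore a center of radius $\gamma$ provided that $q>0$ and

$$\min_j\frac{q_j^2-p_j'^2}{4}\ge\eta,\qquad \sum_j\frac{q_j^2-p_j'^2}{4}\le4\eta n.\tag{8}$$

*Step 2: a fixed point.* For $|z|\le2M$ we have $0\le\beta-|\psi(z)|\le\beta$. Hence $\phi(z)>|z|$ and

$$\frac{3\eta}2\le\frac{\phi(z)^2-z^2}{4}\le\frac{3\eta}2+\frac{\beta\phi(z)}2.\tag{9}$$

By Brouwer's theorem, $T$ has a fixed point $p^*$. Put $q^*=\phi(p^*)$. Projection onto the cube does not increase the norm, so $\|p^*\|\le\|q^*-2v\|$. Squaring and using (9),

$$\|q^*\|_1\le v^\top q^*\le M+\frac{\|q^*\|^2-\|p^*\|^2}{4}\le M+3\eta n+\frac\beta2\|q^*\|_1.$$

Since $3\eta n\le3M/8$, we obtain

$$\|p^*\|_1\le\|q^*\|_1\le3M/2.\tag{10}$$

Thus $p^*$ lies in the interior of the cube, and $p^*=W(q^*-2v)$. By (9) and (10), the numbers $(q_j^{*2}-p_j^{*2})/4$ are at least $3\eta/2$ and sum to at most $27\eta n/8$.

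Suppose $p$ is in the cube and $\|p-p^*\|\le\zeta:=\eta/(8M)$. The function $\phi$ is 1-Lipschitz (see Step 3), so $\|q-q^*\|\le\zeta$ and $\|p'-p^*\|\le\zeta$. Each of the $2n$ numbers above then changes by at most $\zeta(3M+\zeta)/2\le\eta/4$, and (8) holds. It remains to show that the algorithm comes within $\zeta$ of $p^*$ at the stated cost.

*Step 3: a contraction inequality.* For $z>0$,

$$\phi'(z)=\frac{z}{\sqrt{z^2+6\eta}}-\psi'(z),\qquad 0<\psi'(z)=\frac h{1+z}\le\frac12.$$

By symmetry, $|\phi'|\le1-\psi'$ away from zero. Hence

$$|\phi(z)-\phi(z')|\le|z-z'|-|\psi(z)-\psi(z')|.$$

Define

$$S(p)=\sum_j(p_j-p_j^*)(\psi(p_j)-\psi(p_j^*)),\qquad B(p)=\sum_j\int_{p_j^*}^{p_j}(z-p_j^*)\psi'(z)\,dz.$$

Then $0\le B\le S$, and

$$\|T(p)-p^*\|^2\le\|\phi(p)-\phi(p^*)\|^2\le\|p-p^*\|^2-S(p).$$

With $e=T(p)-p$, this reads

$$e^\top(p-p^*)\le-\tfrac12S(p)-\tfrac12\|e\|^2.\tag{11}$$

As a function of $\psi(p_j)$, the $j$th summand of $B$ has derivative $p_j-p_j^*$. It is therefore convex in $\psi(p_j)$.

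*Step 4: a sweep halves $B$.* Consider an update of coordinate $j$ from $p_j$ to $p_j^+$ after a waiting time $\Delta>0$. Let $g=\int e_j$ over that interval. The clock rule gives

$$|g|\le h/8,\qquad \Delta(1+|p_j|)\le h/8.$$

The derivative of $\psi^{-1}$ at $z$ is $\exp(|z|/h)/h$. Between $\psi(p_j)$ and $\psi(p_j)+g$ it is at most $2(1+|p_j|)/h\le1/(4\Delta)$. Consequently

$$|p_j^+-p_j|\le|g|/(4\Delta).$$

In particular, $p_j^+$ lies between $p_j$ and $p_j+g/\Delta$, and the latter is a time average of $T(p)_j$. So the iterates remain in the cube. The clock rates are then bounded, and a sweep has finitely many updates.

By convexity and the Cauchy–Schwarz inequality, the update increases $B$ by at most

$$g(p_j^+-p_j^*)\le g(p_j-p_j^*)+\frac{g^2}{4\Delta}\le\int\Big[e_j(p_j-p_j^*)+\frac{e_j^2}4\Big]dt.$$

The same bound holds for an update made before the clock is full. For the analysis, add such an update of every coordinate at time 4. Let $B_0$ be the value of $B$ at the start of the sweep. Summing over all updates, and using (11) and $B\ge0$, we find

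$$\int_0^4\Big[\frac12S(p(t))+\frac14\|e(t)\|^2\Big]dt\le B_0.\tag{12}$$

The averaged point lies in the cube. By Jensen's inequality its value of $B$ is at most $\frac14\int_0^4S\,dt\le B_0/2$.

By (10), $B(0)\le S(0)\le3M\beta/2=3MhL/2$. On the cube, $\psi'\ge h/(3M)$, so $B(p)\ge h\|p-p^*\|^2/(6M)$. After $k$ sweeps, therefore,

$$\|p-p^*\|^2\le9M^2L\,2^{-k}.$$

For the prescribed number of sweeps this is at most $\zeta^2$.

*Step 5: the number of updates.* If $|p_j|\ge2|p_j^*|+1$, the $j$th summand of $S$ is at least $(|p_j|/2)\,h\log2$. With (10), this gives

$$\|p\|_1\le3M+2n+3S(p)/h.$$

Also $\|e\|_1\le n+\|e\|^2/2$. Each update uses $h/8$ units of its clock. By (12), the number of updates in a sweep is at most

$$\frac8h\int_0^4\big(2n+\|p\|_1+\|e\|_1\big)dt\le\frac8h\Big(22M+\frac{8B_0}h\Big).$$

The values of $B_0$ over all sweeps sum to at most $3MhL$. The total number of updates is thus $O(M\log(n\theta)/h)$. Each costs $O(n)$, and

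$$nM/h=2M^2L/\eta=32n^2\theta^2L.$$

Forming $W$, starting a sweep and computing the output each take $O(n^2)$ further operations. This proves the bound. ∎

### A.4. Proof of Proposition 1

Start from (4) at the smallest admissible radius of the form $2^jR_0$ with $j\ge0$. Since $nC=1/(2\lambda)$ and $R_0\ge1$, reaching $R_{k_0}$ takes $O(\log(n+1/\lambda))$ halvings. Note that $1/2\le R_{k_0}\le\sqrt A\le A$.

If $k(i)=k_0$, then $\sigma_i=R_{k_0}$. Otherwise the maximality of $k(i)$ gives $R_{k(i)}<2a_i^{(k(i)+1)}$. In both cases

$$\tfrac12\le\sigma_i\le\max\Big\{A,\ 2\max_{0\le k\le k_0}a_i^{(k)}\Big\}.$$

The bound on the mean follows from Lemma 1(ii). The bound on the maximum follows from $a_i^{(k)}<C$.

Let $k\le k_0$, and put $R=R_{k(i)}$, $a=a^{(k(i))}$ and $\delta=2^{1-k}\sigma_i$. Lemma 1(ii) gives $\|f_a-\hat f^{[-i]}\|\le2R$. If $\delta\ge2R$, return $f_a$. Otherwise apply Lemma 2, and then Lemma 3 with $\gamma=\delta/4<R/2$. Here $\theta\le4\sigma_i/\gamma=2^{k+3}$, so the cost is $O(4^kn^2\log^2n)$. Lemma 1(i) gives the required accuracy.

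For $k>k_0$, train the deleted problem from its own starting point (4), keeping the same $C$. Since $2^{1-k}\sigma_i\ge2^{-k}$, this takes $O(k+\log(n+1/\lambda))$ halvings. ∎

### A.5. Proof of Theorem 1

Let $\kappa_k$ be the cost bound for level $k$ in Proposition 1. Since $n\le4^{k_0}<4n$,

$$\sum_{k\ge1}w_k\kappa_k=\tilde O(n^2),\qquad \sum_{k\ge1}\frac{2^{-k}}{\sqrt{w_k}}\le k_0+3,\qquad \sum_{k\ge1}\frac{4^{-k}}{w_k}=k_0+1.\tag{13}$$

Also $\kappa_k=\tilde O(4^kn^2)$ for every $k$. The preparation and level $0$ cost $\tilde O(n^3)$ in total.

(a) Take $\tilde f_i=f_{ik}$ with $k=\lceil\log_2(2A_1/\epsilon)\rceil$. Its error is at most $\epsilon\sigma_i/A_1$, and both claims follow from Proposition 1.

(b) The increments $d_{ik}=\ell(m_{ik})-\ell(m_{i,k-1})$ satisfy $|d_{ik}|\le6\sigma_i2^{-k}$, and they sum to $\ell(m_i)-\ell(m_{i0})$. Absolute convergence gives $\mathrm EZ_i=\ell(m_i)$.

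The variable $1\{U_i\le\pi_{ik}\}/\pi_{ik}$ has variance $1/\pi_{ik}-1\le1/(\tau\sigma_iw_k)$. By Minkowski's inequality and (13),

$$\sqrt{\operatorname{var}Z_i}\le\sum_{k\ge1}\frac{6\sigma_i2^{-k}}{\sqrt{\tau\sigma_iw_k}}\le6(k_0+3)\sqrt{\sigma_i/\tau}.$$

The $Z_i$ are independent, so

$$\operatorname{var}\widetilde{\mathcal E}\le\frac{36(k_0+3)^2A_1}{n\tau}=\frac{\epsilon^2}{n}.$$

As $\pi_{ik}$ decreases in $k$, level $k\ge1$ is computed for observation $i$ with probability $\pi_{ik}$. The expected cost of these levels is at most

$$\sum_i\sum_{k\ge1}\tau\sigma_iw_k\kappa_k=\tilde O(\tau A_1n^3)=\tilde O(A^2n^3/\epsilon^2).$$

(c) Here $\sigma_i\le A$ for all $i$. Let $k_i$ be the first $k\ge0$ with $|m_{ik}|>2^{1-k}A$. It is finite because (6) excludes $m_i=0$, and $m_{ik_i}$ has the sign of $m_i$. If $k_i\ge k\ge1$, the test failed at level $k-1$, so $|m_i|\le8A2^{-k}$. Hence

$$\#\{i:k_i\ge k\}\le8\rho An2^{-k}.\tag{14}$$

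Now put $\tau=8\rho A(k_0+1)/\epsilon^2$, $\pi_0=1$, and $\pi_k=\min\{1,\tau2^kw_k\}$ for $k\ge1$. This sequence is nonincreasing. For each $i$, compute levels $k=0,1,\dots$ as long as $U_i\le\pi_k$, stopping at $k_i$. If level $k_i$ is reached, set $Z_i=1\{m_i\le0\}/\pi_{k_i}$. Otherwise set $Z_i=0$.

Then $\mathrm EZ_i=\ell(m_i)$ and $\operatorname{var}Z_i\le1/\pi_{k_i}-1$. By (13) and (14),

$$\sum_i\operatorname{var}Z_i\le\sum_{k\ge1}\frac{8\rho An2^{-k}}{\tau2^kw_k}=n\epsilon^2.$$

This proves (5) for the average of the $Z_i$. The expected cost beyond level $0$ is at most

$$\sum_{k\ge1}8\rho An2^{-k}\cdot\tau2^kw_k\kappa_k=\tilde O(\rho^2A^2n^3/\epsilon^2).$$

Both bounds are linear in the counts (14). Taking expectations over the data gives the version for random samples. ∎

### A.6. Proof of Theorem 2

The notation of this proof is local, and $\nu$ is assumed large. Let $G$ be the adjacency matrix and $S_i$ the neighborhood of vertex $i$. Let $e_i$ and $t_i$ count the edges and triangles inside $S_i$. The number of 4-cliques is $\frac14\sum_it_i$.

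*The instance.* Put $X=\nu^{110}$ and $M=X^5I+X^4G+N$. Here $N$ is symmetric, with independent entries on and above the diagonal, each uniform on $\{1,\dots,X\}$. For $j\in S_i$, draw $q_{ji}$ independently and uniformly from $\{X+1,\dots,2X\}$. Put $q_{ji}=0$ otherwise.

Let $F_{ji}=q_{ji}/X^2$ and $\Delta=\operatorname{diag}(1-\sum_iF_{ji})$. Take $n=3\nu$, $C=8$ and any labels, and define the kernel matrix through

$$8Q=\begin{pmatrix}I/2&F^\top&0\\F&4M/X^5&\Delta\\0&\Delta&I/2\end{pmatrix}.$$

Up to a perturbation of norm $O(\nu/X)$, this is a direct sum of copies of $(1/2)$ and $\left(\begin{smallmatrix}4&1\\1&1/2\end{smallmatrix}\right)$. So $Q$ is positive definite, with diagonal at most 1 and condition number at most 20.

The vector $a=8(\mathbf1,0,\mathbf1)$ gives margins $1/2$, $1$ and $1/2$ in the three blocks. It satisfies the optimality conditions and is the full-data solution.

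Delete observation $i$ of the first block. Write $S=S_i$, $d=|S|$ and $q=(q_{ji})_{j\in S}$, and let $M_S$ be the principal submatrix on $S$. We may assume $d\ge1$. Define $w$ by $w_S=(X^3/4)M_S^{-1}q$ and $w_j=0$ for $j\notin S$. Entrywise, $w_S=q/(4X^2)+O(\nu/X^2)$, so these entries lie in $(0,1/X)$.

Take the coefficients $8(\mathbf1,w,\mathbf1)$ with the deleted one set to zero. The second-block margins equal 1 on $S$. They are at least 1 off $S$, because $M$ and $w$ are nonnegative. The other retained margins are $1/2+o(1)$. These are the optimality conditions of the deleted problem, so

$$m_i=(F^\top w)_i=\frac X4\,q^\top M_S^{-1}q.$$

The reduced denominator of $4m_i/X$ is therefore $\det(M_S)/g$, where

$$g=\gcd\big(\det M_S,\ q^\top\operatorname{adj}(M_S)q\big).$$

We show that $g\le\nu^{100}$ with probability at least $3/4$.

*Large primes.* Let $D_0=1$, let $D_1,\dots,D_d$ be the leading principal minors of $M_S$, and let $D_{d+1}=-q^\top\operatorname{adj}(M_S)q$. The last number is the determinant of $M_S$ bordered by $q$ and a zero.

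For $1\le k\le d$, condition on the leading $k\times k$ block. Suppose that no prime above $\nu^3$ divides both $D_{k-1}$ and $D_k$, as is the case for $k=1$. The positive integer $D_k$ has $O(\nu\log\nu)$ prime factors. Let $p>\nu^3$ be one of them.

Modulo $p$, the number $D_{k+1}$ is a quadratic polynomial in the $(k,k+1)$ entry, with nonzero leading coefficient $-D_{k-1}$. That entry is independent of the others and uniform on $X$ consecutive integers. So $p$ divides $D_{k+1}$ with probability at most $2(1/p+1/X)\le4/\nu^3$. A union bound over $p$ and $k$ shows that, with probability $1-o(1)$, $g$ has no prime factor above $\nu^3$.

*Small primes.* Let $Y$ be a uniform symmetric $d\times d$ matrix modulo a prime power $p^k$. If a vector $z$ has a coordinate prime to $p$, the map $Y\mapsto Yz$ is onto, as one sees by using only the corresponding row and column. A vector of additive order $p^l$ therefore lies in $\ker Y$ with probability $p^{-ld}$. There are at most $p^{ld}$ such vectors, so $\mathrm E|\ker Y|\le k+1$.

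If $p^k$ divides $\det Y$, the Smith normal form gives $|\ker Y|\ge p^k$. Modulo $p^k$, the law of $M_S$ is within total variation distance $\nu^2p^k/X$ of uniform. Hence

$$\Pr(p^k\mid\det M_S)\le(k+1)p^{-k}+\nu^2p^k/X.$$

Let $\log g_0$ be the sum of $\log p$ over all pairs $(p,k)$ with $p\le\nu^3$, $k\ge1$, $p^k\le\nu^{103}$ and $p^k\mid\det M_S$. We have $\sum_{k\ge1}(k+1)p^{-k}\le6/p$, and Mertens' estimate gives $\sum_{p\le x}(\log p)/p=\log x+O(1)$. Thus

$$\mathrm E\log g_0\le18\log\nu+O(1).$$

By Markov's inequality, $g_0\le\nu^{100}$ with probability at least $0.82-o(1)$. For each $p\le\nu^3$, the largest power of $p$ not exceeding $\nu^{103}$ is greater than $\nu^{100}$. On this event, therefore, $g_0$ is the whole part of $\det M_S$ formed by primes up to $\nu^3$. This proves the claim about $g$.

*Recovery.* Expanding the log determinant of $M_S/X^5$ about the identity gives

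$$\frac{\det M_S}{X^{5d}}=1-\frac{e_i}{X^2}+\frac{2t_i}{X^3}+O\Big(\frac{\nu^4}{X^4}\Big).\tag{15}$$

If $g\le\nu^{100}$, then $g$ is the integer nearest to $X^{5d}$ divided by the reduced denominator. This determines $\det M_S$. We count $e_i$ directly and obtain $t_i$ from (15) by rounding.

All numbers have $O(\nu\log\nu)$ bits, so the recovery takes $\tilde O(\nu^2)$ bit operations per vertex. Repeating the construction $O(\log\nu)$ times and taking a majority for each vertex yields every $t_i$ with probability $1-o(1)$. ∎
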